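# Equivariant Estimation of Flat Conditional Quantiles with Functional Data: the Optimal Uniform Rate and the Gain from Entropy

Claude

*Autonomous unpublished manuscript*

We consider a conditional quantile at which the conditional distribution function is flat of order $j\ge3$, for every covariate value in a subset $S$ of a semi-metric space. For independent data and a Hölder model with known parameters, we find the optimal uniform almost complete rate among estimators that commute with increasing transformations of the response, as the unsmoothed local linear estimator does. If $S$ is one point, this is the usual $j$-th root rate. For polynomial small ball probabilities, it is polynomially faster as soon as $S$ has positive dimension. If only $j$ derivatives are assumed, no weighted empirical quantile shares this gain. The optimal rate is attained by an explicit rank estimator.

*Keywords: conditional quantile, equivariance, Kolmogorov's entropy, minimax lower bound, uniform almost complete convergence.*

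## 1. Introduction and preliminaries

Kernel estimators of conditional quantiles given a functional variable are treated in [3], and uniform rates involving Kolmogorov's entropy go back to [2]. The local linear method of [1] was applied to conditional quantiles in [12], [9] and [6]. Recent uniform results for this method under dependence are given in [11].

The estimator of Leulmi and Messaci [9] does not smooth the response. It is therefore *equivariant*: an increasing transformation of the responses transforms the estimate in the same way. It is studied under a flatness hypothesis, (U9) in [9], according to which the first non-zero derivative of the conditional distribution function at the quantile has order $j>1$. Under such a hypothesis, inverting an estimated distribution function gives the $j$-th root rate
$$\inf_{h>0}\Big(h^b+\sqrt{\frac{\ln n}{n\Phi(h)}}\Big)^{1/j},\tag{1}$$
where $b$ is a Hölder exponent and $\Phi$ is the small ball probability (see Chapter 6 of [3]). In the uniform bounds of [2] and [9], $\ln n$ is replaced by the entropy $\psi_S$ of the set $S$ of covariate values, so that a richer set gives a slower rate.

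We ask how far these bounds can be improved without giving up equivariance. In a quantitative version of the model of [9], we show that the optimal rate is $r_n+q_n$. Here $r_n$ is a local term that no estimator avoids and, for homogeneous doubling designs,
$$q_n\asymp\inf_{h>0}\Big(h^b+\sqrt{\frac{\ln n}{n\Phi(h)\,e^{\psi_S(h)}}}\Big)^{1/j}.\tag{2}$$
Thus the entropy moves to the denominator. Enlarging $S$ makes the loss more demanding, but it also enlarges the set on which flatness is assumed, and the second effect can dominate. We also show that $q_n$ disappears when the quantile varies enough on $S$. For equivariant estimators, the hardest quantile functions are the nearly constant ones.

Several earlier ideas are involved. The slow convergence of flat sample quantiles is due to Smirnov [13]; see [7] for regression. Equivariant quantile estimators for a single sample are studied in [15]. The term $r_n$ is related to the rates for non-sharp support boundaries in [5], and measuring one distribution on the scale of another is the principle of relative distribution methods [4]. We know of no earlier equivariant estimator that improves on (1) under flatness, nor of a matching lower bound.

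Section 2 gives the model, a lower bound for weighted quantiles and the new estimator. The main results are in Section 3, and Section 4 evaluates them on examples. The auxiliary proofs are in the Appendix.

## 2. The model and the estimators

### 2.1. The model

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$. The space $(\mathcal F,d)$ is separable, and $d$ is symmetric and satisfies the triangle inequality. The law of $X$ and a non-empty set $S\subset\mathcal F$ are fixed. With $B(x,h)$ the closed ball, put
$$\Phi_x(h)=P(X\in B(x,h)),\qquad \Phi(h)=\inf_{x\in S}\Phi_x(h),\qquad V(h)=P(d(X,S)\le h).$$
Our only assumption on the design is the following.

- **(D)** $\Phi(h)>0$ for every $h>0$.

Fix $\alpha\in(0,1)$, an odd integer $j\ge3$, a real $s\ge j$, $b\in(0,1]$ and $L\ge L_0$, where $L_0=L_0(\alpha,j,s)\ge1$ is given by Lemma 5. Let $J=[-1,1]$. Let $\mathcal P$ be the set of families $F=(F^x)_{x\in\mathcal F}$ of continuous conditional distribution functions which, with their $\alpha$-quantiles $t(x)$, satisfy the following conditions for every $x\in S$.

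- **(A1)** $|F^x(y)-F^{x'}(y)|\le L\,d(x,x')^b$ for all $x'\in\mathcal F$ and $y\in J$.
- **(A2)** $\|F^x\|_{C^s(J)}\le L$.
- **(A3)** $|t(x)|\le1/2$, and $L^{-1}|y-t(x)|^{j-1}\le (F^x)'(y)\le L|y-t(x)|^{j-1}$ on $J$.

Here $C^s$ is the Hölder space, or the space of $s$ times continuously differentiable functions if $s$ is an integer.

For $s=j$, these conditions are a quantitative form of (U2)′, (U8) and (U9) of [9], with one window $J$ common to all $x\in S$. We read (U9) as requiring the derivatives of orders $1,\dots,j-1$ to vanish. Monotonicity then forces $j$ to be odd.

**Definition 1.** An estimator $T_n$ is *equivariant* if, for every increasing homeomorphism $\gamma$ of $\mathbb R$,
$$T_n\big(x;(X_i,\gamma(Y_i))_{i\le n}\big)=\gamma\Big(T_n\big(x;(X_i,Y_i)_{i\le n}\big)\Big).$$

Put $\sigma=s-j+1$ and, for $n\ge2$,
$$h_n=\inf\{h>0:\ nh^{b(2-j/s)}\Phi(h)\ge\ln n\},\qquad r_n=h_n^{b\sigma/s},$$
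$$g_n=\inf\{g>0:\ ng^{2b}V(g)\ge\ln n\},\qquad q_n=g_n^{b/j}.$$
By (D), these positive sequences tend to zero.

Except in Section 4, the positive constants $c$, $C$ and those implied by $\asymp$ and $O(\cdot)$ depend only on $\alpha,j,s,L$. We identify a distribution function $G$ with its measure and write $G^{-1}(u)=\inf\{y:G(y)\ge u\}$. All $j$-th roots are real roots.

### 2.2. Weighted quantiles

A *weighted quantile* is an estimator
$$\widehat t(x)=\inf\Big\{y:\ \sum_{i=1}^nW_i(x)1_{\{Y_i\le y\}}\ge\alpha\Big\},$$
where the real weights depend only on $x,X_1,\dots,X_n$ and sum to one. We also allow all the weights to vanish, in which case $\widehat t(x)=+\infty$. The estimator of [9] has this form for any kernel, locating function and non-random bandwidth.

**Proposition 1.** *Assume (D).*

*(i) There is a fixed $F\in\mathcal P$, under which $Y$ is independent of $X$, with the following property. If $x\in S$, $n\Phi_x(h)\ge1$ and $W_i(x)=0$ for $X_i\notin B(x,h)$, then*
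$$P_F\big(|\widehat t(x)-t(x)|\ge c\,(n\Phi_x(h))^{-1/(2j)}\big)\ge c.$$

*(ii) Let $s=j$ and $\bar h_n=\inf\{h>0:nh^{2b}\Phi(h)\ge1\}$. For $n$ large enough, every weighted quantile satisfies*
$$\sup_{F\in\mathcal P}\ \sup_{x\in S}P_F\big(|\widehat t(x)-t(x)|\ge c\,\bar h_n^{\,b/j}\big)\ge c.$$

So, for $s=j$, no choice of weights improves on (1) beyond removing its logarithm. Part (i) also shows that the exponent $1/j$ is missing from Corollary 1 of [9]; see Section 4.

### 2.3. A rank estimator

A flat quantile leaves a gap among the responses observed near $x$. An increasing transformation can shrink this gap, so an equivariant estimator cannot use its length. It can, however, count the responses from other parts of $S$ that fall into it. If no such count is large, the quantile is nearly constant on $S$, and all the data near $S$ can be pooled.

For a small $w>0$, put
$$a=w^s,\qquad \omega=w^{s/j},\qquad \rho=w^\sigma,\qquad h=a^{1/b},\qquad g=\rho^{j/b}.$$
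Since $\sigma\ge s/j\ge1$, we have $\rho\le\omega\le w$, $a\le w^j$ and $g\le h$.

Fix a maximal set $x_1,\dots,x_M$ in $S$ with mutual distances greater than $2h$. The balls $B(x_k,h)$ are disjoint, so $M\le1/\Phi(h)$. For $x\in\mathcal F$, let $k(x)$ be the index of the nearest $x_k$. We use two kinds of empirical distribution functions:

- $\widehat F_k$, that of the $N_k$ responses with $X_i\in B(x_k,h)$;
- $\widehat G$, that of the $N$ responses with index in $\mathcal T=\{i:d(X_i,S)\le g\}$.

The constants $K_1,K_2,K_3$ below are chosen in Lemmas 3 and 4. Ties are broken by the smallest index or the leftmost interval.

*Step 1: pilot values.* Let $\eta_0=(2jL4^j)^{-1}$, and let $\mathcal I_k$ be the finite family of intervals
$$\big(\widehat F_k^{-1}(u),\ \widehat F_k^{-1}(u+K_1a)\big],\qquad |u-\alpha|\le\eta_0.$$
Put
$$R(I)=\max_{l\le M}\big(1+\widehat F_l(I)/a\big)^{1/(j-1)},\qquad R_k=\max_{I\in\mathcal I_k}R(I).$$
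If $R_k\ge K_2$, let $\tilde t_k$ be the left endpoint of a maximizing interval. Otherwise let $\tilde t_k=\widehat G^{-1}(\alpha)$.

*Step 2: extrapolation.* For $x\in S$, let $\zeta_x=(F^x-\alpha)^{1/j}$ on $J$. Its empirical version and the corresponding inverse are
$$\widehat\zeta_k(y)=\big(\widehat F_k(y)-\widehat F_k(\tilde t_k)\big)^{1/j},\qquad \widehat y_k(v)=\inf\{y:\widehat\zeta_k(y)\ge v\}.$$
Let $m=\lceil\sigma\rceil$ and $\beta_\nu=(-1)^{\nu-1}\binom m\nu$. Let $e_{kl}=1$ if $\tilde t_k\ge\tilde t_l$, and $e_{kl}=-1$ otherwise. We estimate $\zeta_{x_l}(t(x_k))$ by
$$\widehat\theta_{kl}=\sum_{\nu=1}^m\beta_\nu\,\widehat\zeta_l\big(\widehat y_k(e_{kl}\,\nu K_3w)\big).$$

*Step 3: inversion.* For $x\in S$ and $k=k(x)$, let $l^*$ maximize $|\widehat\theta_{kl}|$ over $l$, and put
$$T'(x)=\widehat y_{l^*}(\widehat\theta_{kl^*}),\qquad T''(x)=\widehat G^{-1}\Big(\alpha+\frac1N\sum_{i\in\mathcal T}\widehat\theta_{k,k(X_i)}^{\ j}\Big).$$

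The estimator $\widehat T_n$ uses at most two runs of these steps. The first run has $\rho=2r_n$. It is *accepted* if $R_k\ge K_2$ and $\max_l|\widehat\theta_{kl}|\ge K_3w$ for all $k$, and then $\widehat T_n=T'$. Otherwise $\widehat T_n=T''$, computed in a second run with $\rho=2(r_n+q_n)$. If a required quantity is undefined, the first run is rejected, or the second returns $Y_1$.

For each $x$, the result is one of the responses, with an index that depends only on the covariates and the ranks. Hence $\widehat T_n$ is equivariant. It uses the parameters of $\mathcal P$ and the numbers $r_n,q_n$; we do not study adaptation to them.

## 3. The optimal uniform almost complete rate

### 3.1. The class $\mathcal P$

**Theorem 1.** *Under (D), the following hold for $n$ large enough.*

*(i) The estimator $\widehat T_n$ satisfies*
$$\sup_{F\in\mathcal P}P_F\Big(\sup_{x\in S}|\widehat T_n(x)-t(x)|>C(r_n+q_n)\Big)\le n^{-2}.$$

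*(ii) Every equivariant estimator $T_n$ satisfies*
$$\sup_{F\in\mathcal P}\ \sup_{x\in S}P_F\big(|T_n(x)-t(x)|\ge c(r_n+q_n)\big)\ge\frac1{4\sqrt n}.$$

The first bound is summable and the second is not. In this sense, $r_n+q_n$ is the optimal almost complete rate over $\mathcal P$ for equivariant estimators.

The proof rests on five lemmas, proved in the Appendix. In Lemmas 1–4, $F\in\mathcal P$ and $w$ is smaller than a suitable constant. We write $p\sim k$ if $p\in S$ and $d(p,x_k)\le6h$. For $i\in\mathcal T$, choose $p_i\in S$ with $d(X_i,p_i)\le2g$. Then $d(X_i,x_{k(X_i)})\le4h$, so $p_i\sim k(X_i)$. Put $G=N^{-1}\sum_{i\in\mathcal T}F^{p_i}$.

**Lemma 1.** *If $n\Phi(h)w^{2s-j}\ge\ln n$, the following holds with probability at least $1-n^{-3}$. The responses are distinct and, for all $k$, all $p\sim k$ and all intervals $I$ whose finite endpoints lie in $J$,*
$$N_k\ge1/a,\qquad |\widehat F_k(I)-F^p(I)|\le Ca\Big(1+\sqrt{F^p(I)/w^j}\Big).\tag{3}$$
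*If $nV(g)\rho^{2j}\ge\ln n$, then with probability at least $1-n^{-3}$,*
$$N\ge1,\qquad \sup_J|\widehat G-G|\le C\rho^j.\tag{4}$$

**Lemma 2.** *Assume (4). Let $|y_0|\le1/2$, $\rho\le\eta\le c$, and let the numbers $\theta_i$ satisfy $|\theta_i-\zeta_{p_i}(y_0)|\le\eta$ for $i\in\mathcal T$. Then*
$$\Big|\widehat G^{-1}\Big(\alpha+\frac1N\sum_{i\in\mathcal T}\theta_i^j\Big)-y_0\Big|\le C\eta.$$

**Lemma 3.** *Let $\Delta_k=\max_l|t(x_l)-t(x_k)|$. One can choose $K_1,K_2$ so that, for distinct responses, (3) implies $R_k\asymp1+\Delta_k/\omega$. If, in addition, either $R_k\ge K_2$ or (4) holds, then*
$$|\tilde t_k-t(x_k)|\le C\omega.\tag{5}$$

**Lemma 4.** *One can choose $K_3$ so that, if (3) and (5) hold for all $k$, then:*

*(i) $|\widehat y_k(v)-\zeta_p^{-1}(v)|\le C\rho$ whenever $p\sim k$, $|v|\ge K_3w$ and $v\in\zeta_p([-\frac34,\frac34])$;*

*(ii) $|\widehat\theta_{kl}-\zeta_p(t(x))|\le C\rho$ whenever $x\sim k$ and $p\sim l$.*

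For the lower bounds, let $h,g\in(0,1]$ be arbitrary, and let $w=h^{b/s}$, $x_0\in S$ and $\varepsilon>0$. Put
$$u_0(x)=\varepsilon w^\sigma\Big(1-\frac{d(x,x_0)^b}{h^b}\Big)_+,\qquad \tau_0(x)=\tfrac14\min\big\{1,(d(x,x_0)-h)_+^b\big\},$$
$$v_0(x)=\varepsilon\min\{d(x,S),g\}^b.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $J$, and let $\kappa=2^{-j-2}\min(\alpha,1-\alpha)$. For $e=(e_1,e_2,e_3)\in\{0,1\}^3$, define
$$F_e^x(y)=\alpha+\kappa\big(y-e_1u_0(x)\chi(y/w)-e_2\tau_0(x)\big)^j-e_3v_0(x),\qquad y\in J.\tag{6}$$
Extend it linearly on $[-2,-1]$ and on $[1,2]$ to a distribution function supported on $[-2,2]$.

Let $P_e$ be the resulting law of $(X,Y)$, and let $\gamma P_e$ be the law of $(X,\gamma(Y))$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 5.** *There are $L_0$ and $\varepsilon_0>0$, depending only on $\alpha,j,s$, such that for $L\ge L_0$ and $\varepsilon\le\varepsilon_0$:*

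*(i) $F_e\in\mathcal P$, and $t=e_1u_0+e_2\tau_0$ on $S$;*

*(ii) $H^2(P_{0e_2e_3},P_{1e_2e_3})\le C\varepsilon^2w^{2s-j}\Phi_{x_0}(h)$;*

*(iii) with $\delta=(\varepsilon g^b/(2\kappa))^{1/j}$, there is an increasing homeomorphism $\gamma$ such that $\gamma(-\delta)=\delta$ and $H^2(\gamma P_{000},P_{001})\le C\varepsilon^2g^{2b}V(g)$.*

**Proof of Theorem 1.** (i) Both runs have $h>h_n$, and the second has $g>g_n$. By Lemma 1, with probability at least $1-3n^{-3}$, (3) holds for both runs and (4) holds for the second. We work on this event and fix $x\in S$ and $k=k(x)$.

Suppose that the first run is accepted. Lemma 3 gives (5) for all indices. With $p=x_{l^*}$, Lemma 4(ii) gives $|\widehat\theta_{kl^*}-\zeta_p(t(x))|\le C\rho$. Since $\zeta_p'\asymp1$ (Lemma 6 below), the point $\zeta_p^{-1}(\widehat\theta_{kl^*})$ exists and is within $C\rho$ of $t(x)$. Lemma 4(i) then gives $|T'(x)-t(x)|\le Cr_n$.

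Otherwise, Lemmas 3 and 4 apply to the second run. Lemma 2, with $y_0=t(x)$ and $\theta_i=\widehat\theta_{k,k(X_i)}$, gives $|T''(x)-t(x)|\le C(r_n+q_n)$.

(ii) By Le Cam's inequality [14, Lemma 2.3], if $H^2(P,Q)\le\ln n/(4n)$, then every event $E$ satisfies
$$P^n(E)+Q^n(E^c)\ge\tfrac12\big(1-\tfrac12H^2(P,Q)\big)^{2n}\ge\frac1{2\sqrt n}.\tag{7}$$

Apply Lemma 5 with $h=h_n/2$ and $g=g_n/2$. Then $ng^{2b}V(g)<\ln n$, and we can choose $x_0\in S$ with $nw^{2s-j}\Phi_{x_0}(h)<\ln n$. Fix $\varepsilon$ so small that the distances $H$ in Lemma 5 are at most $\frac16\sqrt{\ln n/n}$.

The values of $t(x_0)$ under $P_{010}$ and $P_{110}$ are $0$ and $\varepsilon w^\sigma\ge\varepsilon r_n/2$. Apply (7) to $E=\{T_n(x_0)\ge\varepsilon w^\sigma/2\}$. For every estimator, equivariant or not, we get
$$\max_{e\in\{010,\,110\}}P_e^n\big(|T_n(x_0)-t(x_0)|\ge\varepsilon r_n/4\big)\ge\frac1{4\sqrt n}.\tag{8}$$

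Now let $T_n$ be equivariant. Since $\gamma(-\delta)=\delta$, we have $P_{000}^n(T_n(x)\le-\delta)=(\gamma P_{000})^n(T_n(x)\le\delta)$. Therefore (7) gives, for every $x\in S$,
$$P_{000}^n(T_n(x)\le-\delta)+P_{001}^n(T_n(x)>\delta)\ge\frac1{2\sqrt n}.\tag{9}$$
Under both laws $t(x)=0$, and $\delta\ge cq_n$. Use (8) if $r_n\ge q_n$, and (9) otherwise. $\square$

The two laws in (9) have the *same* quantile function on $S$, and the obstruction comes from equivariance alone (see Remark 1 in the Appendix). If $\ln n$ is replaced by $1$ in the definitions of $h_n$ and $g_n$, the same proof gives (ii) with probability at least $e^{-1/2}/4$.

### 3.2. A non-constant conditional quantile

Let $\mathcal P(\Delta)$ be the set of $F\in\mathcal P$ with $\sup_St-\inf_St\ge\Delta$.

**Theorem 2.** *Assume (D) and $\operatorname{diam}S>0$, and put $\Delta_*=\frac18\min(1,\frac14\operatorname{diam}S)$. The following hold for $n$ large enough.*

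*(i) The lower bound of Theorem 1(ii) remains true over $\mathcal P(cr_n)$.*

*(ii) The same estimator $\widehat T_n$ satisfies*
$$\sup_{F\in\mathcal P(Cr_n^{1/\sigma})}P_F\Big(\sup_{x\in S}|\widehat T_n(x)-t(x)|>Cr_n\Big)\le n^{-2}.$$

*(iii) Every estimator $T_n$, equivariant or not, satisfies*
$$\sup_{F\in\mathcal P(\Delta_*)}\ \sup_{x\in S}P_F\big(|T_n(x)-t(x)|\ge cr_n\big)\ge\frac1{4\sqrt n}.$$

In particular, the uniform error of $\widehat T_n$ is $O_{a.co.}(r_n)$ for every fixed $F\in\mathcal P$ whose quantile is not constant on $S$, even if $S$ has only two points.

For $s=j$ we have $\sigma=1$, and the thresholds in (i) and (ii) have the same order. The optimal equivariant rate over $\mathcal P(\Delta)$ then falls from $r_n+q_n$ to $r_n$ while $\Delta$ changes by a constant factor. For $s>j$, we do not determine the rate between the two thresholds.

**Proof.** Keep the choices made in the proof of Theorem 1(ii), and take $x_*\in S$ with $d(x_*,x_0)\ge\frac13\operatorname{diam}S$. For large $n$, we have $u_0(x_*)=0$, $\tau_0(x_*)\ge2\Delta_*$ and $u_0(x_0)\le\Delta_*$. Both laws in (8) then belong to $\mathcal P(\Delta_*)$, which proves (iii).

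The families $F_{100}$ and $F_{101}$ belong to $\mathcal P(\varepsilon r_n/2)$ and have $t(x_*)=0$. The Hellinger distance is invariant under $\gamma$, so
$$H(\gamma P_{100},P_{101})\le H(P_{100},P_{000})+H(\gamma P_{000},P_{001})+H(P_{001},P_{101})\le\tfrac12\sqrt{\ln n/n}.$$
Thus (9) holds for this pair at $x_*$. Together with (iii), this proves (i).

For (ii), consider the first run, in which $w=(2r_n)^{1/\sigma}$, and assume (3). Let $F\in\mathcal P(C_*w)$. By Lemma 6(ii), $\Delta_k\ge C_*w/2-C\omega$ for all $k$. For a large constant $C_*$, Lemma 3 gives $R_k\ge K_2$ and (5). Lemma 4(ii) then gives $\max_l|\widehat\theta_{kl}|\ge c\Delta_k-C\rho\ge K_3w$. The first run is therefore accepted, and its error was bounded in the proof of Theorem 1(i). $\square$

## 4. Examples

Since $V$ is non-decreasing, the definition of $g_n$ gives
$$q_n\asymp\inf_{g>0}\Big(g^b+\sqrt{\frac{\ln n}{nV(g)}}\Big)^{1/j}.$$
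If $S$ is one point, then $V=\Phi$ and $r_n\le q_n$ for large $n$. The optimal equivariant rate is then (1), whatever the smoothness $s$.

In general, let $e^{\psi_S(g)}$ be the least number of closed balls of radius $g$, centred in $S$, that cover $S$. A maximal $2g$-separated set and a minimal cover give, respectively,
$$e^{\psi_S(2g)}\Phi(g)\le V(g)\le e^{\psi_S(g)}\sup_{x\in S}\Phi_x(2g).\tag{10}$$
Suppose that the design is homogeneous and doubling, that is, $\sup_{x\in S}\Phi_x(2g)\le C\Phi(g)$. Then $V\asymp\Phi e^{\psi_S}$, which proves (2). Computing $h_n$ and $g_n$ gives the following.

**Corollary 1.** *Suppose that, as $h\to0$, $\Phi_x(h)\asymp h^D$ uniformly on $S$ and $e^{\psi_S(h)}\asymp h^{-D_S}$. The optimal equivariant rate over $\mathcal P$ is $(\ln n/n)^\vartheta$, where*
$$\vartheta=\min\Big\{\frac{b(s-j+1)}{b(2s-j)+sD},\ \frac{b}{j(2b+D-D_S)}\Big\}.$$
*For $s=j$, this is*
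$$\vartheta=\frac{b}{j\,\big(2b+D-\min(D_S,b)\big)}.$$

The exponent of (1) is $b/(j(2b+D))$, which is strictly smaller whenever $D_S>0$. If $s=j$ and $D_S\ge b$, then $q_n=O(r_n)$, and (8) shows that $\widehat T_n$ is optimal among all estimators.

*A uniform design.* Let $X$ be uniform on $[0,1]$, $j=s=3$ and $b=1$. The optimal equivariant exponent is $1/9$ for $S=\{1/2\}$ and $1/6$ for $S=[1/4,3/4]$. By Proposition 1(ii), weighted quantiles cannot exceed $1/9$ in either case.

On this interval, take the locating function $x'-x$, the uniform kernel, $h=n^{-1/3}$ and the law $P_{000}$, which is that of Proposition 1(i). The hypotheses of Corollary 1 of [9] hold, and its printed conclusion is the rate $n^{-1/3}\sqrt{\ln n}$. The error is in fact at least $cn^{-1/9}$ with probability bounded away from zero.

*Brownian curves.* Let $X$ be Brownian motion on $[0,1]$ with the supremum distance. Let $S$ consist of $1$-Lipschitz functions vanishing at $0$. Then $e^{-1/2}\Phi_0\le\Phi_x\le\Phi_0$ on $S$ and $-\ln\Phi_0(h)\asymp h^{-2}$ (see [10]), while $\psi_S(h)=O(1/h)$ (see [8]). By (10), $h_n\asymp g_n\asymp(\ln n)^{-1/2}$.

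Here the entropy is too small to help: the $j$-th root rate $(\ln n)^{-b/(2j)}$ is the optimal equivariant rate over $\mathcal P$ for every $s$. For a fixed non-constant quantile function, however, $\widehat T_n$ converges at the rate $(\ln n)^{-b(s-j+1)/(2s)}$.

## 5. Appendix

We use the following elementary relation, valid for $u<v$ because $j$ is odd:
$$v^j-u^j=j\int_u^vz^{j-1}dz\asymp(v-u)\max(|u|,|v|)^{j-1}.\tag{11}$$

**Lemma 6.** *Let $F\in\mathcal P$ and $x,p\in S$.*

*(i) If $I\subset J$ is an interval and $y\in\bar I$, then $F^x(I)\asymp|I|\,(|I|+|y-t(x)|)^{j-1}$.*

*(ii) $|t(x)-t(p)|\le C\,d(x,p)^{b/j}$.*

*(iii) $\zeta_x'\asymp1$ on $J$. If $\Gamma=\zeta_p\circ\zeta_x^{-1}$ or $\Gamma=\zeta_x^{-1}$, then*
$$\Big|\sum_{\nu=1}^m\beta_\nu\Gamma(\nu u)-\Gamma(0)\Big|\le C|u|^\sigma\qquad\text{for }|u|\le c.$$

**Proof.** Part (i) follows from (A3) and (11). Part (ii) follows from
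$$\frac{|t(p)-t(x)|^j}{jL}\le|F^x(t(p))-F^p(t(p))|\le L\,d(x,p)^b.$$

For (iii), write $t=t(x)$. By (A3), the derivatives of $F^x$ of orders $1,\dots,j-1$ vanish at $t$. Taylor's formula gives $F^x(y)-\alpha=(y-t)^jA_j(y)$ and $(F^x)'(y)=(y-t)^{j-1}A_{j-1}(y)$, where
$$A_i(y)=\frac1{(i-1)!}\int_0^1(1-z)^{i-1}(F^x)^{(j)}\big(t+z(y-t)\big)\,dz.$$
The functions $A_j$ and $A_{j-1}$ are bounded in $C^{s-j}(J)$ by (A2), and are at least $1/(jL)$ by (A3). For $y\ne t$, and hence everywhere by continuity,
$$\zeta_x'=\frac{A_{j-1}}{jA_j^{1-1/j}}.$$
Thus $\zeta_x'\asymp1$ and $\|\zeta_x\|_{C^\sigma(J)}\le C$. Since $\sigma\ge1$, the function $\Gamma$ is bounded in $C^\sigma$ on a fixed neighbourhood of $0$. It differs from its Taylor polynomial $\Pi$ of degree $m-1$ by at most $C|u|^\sigma$. The $m$-th finite difference of $\Pi$ vanishes, that is, $\sum_\nu\beta_\nu\Pi(\nu u)=\Pi(0)$. The claim follows. $\square$

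**Proof of Lemma 1.** Under the first hypothesis, $M\le n$ and $n\Phi(h)\ge w^{-j}\ln n$. Under the second, $nV(g)\ge w^{-j}\ln n$. In both cases, a small $w$ forces $n$ to be large. Chernoff's inequality gives $\min_kN_k\ge n\Phi(h)/2$, respectively $N\ge nV(g)/2$, outside an event of probability $n^{-4}$.

Condition on the covariates. The responses are almost surely distinct. Consider one of the subsamples, with size $N'$, empirical distribution function $\widehat F$ and conditional mean $\bar F$. As $\bar F$ is continuous, we can cut $\mathbb R$ into $n$ intervals of $\bar F$-mass $1/n$. Apply Bernstein's inequality to the at most $n^2$ unions of consecutive pieces. Outside an event of probability $n^{-5}$, they all satisfy
$$|\widehat F(I)-\bar F(I)|\le C\Big(\sqrt{\frac{\bar F(I)\ln n}{N'}}+\frac{\ln n}{N'}\Big).$$
Any interval lies between two such unions, the inner one possibly empty, whose masses differ from its own by at most $2/n$. So the bound extends to all intervals. We take a union bound over the subsamples.

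For the $k$-th subsample, $\ln n/N_k\le2a^2/w^j\le2a$, and (A1) gives $|\bar F(I)-F^p(I)|\le2L(7h)^b\le14La$. This proves (3). For the pooled sample, $\ln n/N\le2\rho^{2j}$ and $\sup_J|\bar F-G|\le L(2g)^b\le2L\rho^j$. This proves (4). $\square$

**Proof of Lemma 2.** By Lemma 6(iii), there is $C'$ such that $\zeta_{p_i}(y_0-C'\eta)\le\theta_i\le\zeta_{p_i}(y_0+C'\eta)$ for all $i\in\mathcal T$. Take $j$-th powers and average. The level $u=\alpha+N^{-1}\sum\theta_i^j$ satisfies
$$G(y_0-C'\eta)\le u\le G(y_0+C'\eta).$$
By Lemma 6(i), $G(I)\ge c|I|^j$ for all intervals $I\subset J$. For $C''$ large enough, (4) therefore gives
$$\widehat G(y_0-C'\eta-C''\rho)<u<\widehat G(y_0+C'\eta+C''\rho).\qquad\square$$

**Proof of Lemma 3.** Write $t_k=t(x_k)$. Since $a\le w^j$, (3) implies, for $p\sim k$ and intervals $I\subset J$,
$$\sup_J|\widehat F_k-F^p|\le C\sqrt a,\qquad|\widehat F_k(I)-F^p(I)|\le\tfrac12F^p(I)+C_1a.\tag{12}$$
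In particular, $a+\widehat F_k(I)\asymp a+F^p(I)$. Choose $K_1=C_1+3$.

By (A3), $|F^{x_k}(t_k\pm\frac14)-\alpha|\ge2\eta_0$. So, by (12), each $I\in\mathcal I_k$ is well defined and lies in $[t_k-\frac14,t_k+\frac14]$. The jumps of $\widehat F_k$ are at most $a$, hence $|\widehat F_k(I)-K_1a|\le a$. Then (12) gives $a\le F^{x_k}(I)\le Ca$.

Let $y$ be the left endpoint of $I$, and put $z(I)=|I|+|y-t_k|$. Lemma 6(i) gives
$$|I|\,z(I)^{j-1}\asymp a,\qquad\text{and hence}\qquad z(I)\ge c\omega.\tag{13}$$
The level $u=\widehat F_k(t_k)$ satisfies $|u-\alpha|\le\eta_0$, and the closure of the corresponding interval contains $t_k$. For this interval $z(I)\le2|I|$, so $z(I)\le C\omega$. Therefore
$$\min_{I\in\mathcal I_k}z(I)\asymp\omega.\tag{14}$$

For every $l$ and $I\in\mathcal I_k$, (12), Lemma 6(i) and (13) give
$$1+\frac{\widehat F_l(I)}a\asymp1+\Big(\frac{|I|+|y-t_l|}{z(I)}\Big)^{j-1}\asymp\Big(1+\frac{|t_l-t_k|}{z(I)}\Big)^{j-1}.$$
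Thus, for a constant $C_2$,
$$C_2^{-1}\big(1+\Delta_k/z(I)\big)\le R(I)\le C_2\big(1+\Delta_k/z(I)\big).$$
With (14), this proves $R_k\asymp1+\Delta_k/\omega$. Choose $K_2=2C_2$.

If $R_k\ge K_2$, a maximizing interval satisfies $\Delta_k/z(I)\ge1$. Hence
$$c\Delta_k/\omega\le R_k\le2C_2\Delta_k/z(I).$$
So $z(I)\le C\omega$, which gives (5).

If $R_k<K_2$, then $\Delta_k\le C\omega$. By Lemma 6(ii) and (iii), $|\zeta_{p_i}(t_k)|\le C\omega$ for all $i\in\mathcal T$. Under (4), Lemma 2 with $\theta_i=0$ and $y_0=t_k$ gives (5). $\square$

**Proof of Lemma 4.** Let $p\sim k$. By (5) and Lemma 6(ii), $|\tilde t_k-t(p)|\le C\omega$, so $|F^p(\tilde t_k)-\alpha|\le Ca$. For $y\in J$, the interval between $\tilde t_k$ and $y$ has $F^p$-mass at most $|\zeta_p(y)|^j+Ca$. By (3),
$$|\widehat\zeta_k(y)^j-\zeta_p(y)^j|\le Ca\big(1+(|\zeta_p(y)|/w)^{j/2}\big).$$
Using (11) and $j\ge2$, we obtain, whenever $|\zeta_p(y)|\ge w$,
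$$|\widehat\zeta_k(y)-\zeta_p(y)|\le Ca\,w^{-j/2}|\zeta_p(y)|^{1-j/2}\le C_3\,aw^{1-j}=C_3\rho.\tag{15}$$

(i) Take $K_3\ge1+2C_3$. The points $y_\pm=\zeta_p^{-1}(v\pm2C_3\rho)$ lie in $J$ and satisfy $|\zeta_p(y_\pm)|\ge w$. By (15), $\widehat\zeta_k(y_-)<v<\widehat\zeta_k(y_+)$. Since $\widehat\zeta_k$ is non-decreasing, $\widehat y_k(v)\in[y_-,y_+]$. This proves (i), with a constant that does not depend on $K_3$.

(ii) Suppose that $e_{kl}=1$; the other case is symmetric. Then $t(p)\le t(x)+C\omega$. By (i), the points $y_\nu=\widehat y_k(\nu K_3w)$ lie in $J$ and satisfy $y_\nu=\zeta_x^{-1}(\nu K_3w)+O(\rho)$. Consequently
$$y_\nu-t(p)\ge(cK_3-C)w,$$
with $c,C$ independent of $K_3$. Fix $K_3$ so large that this implies $\zeta_p(y_\nu)\ge w$. Then (15), applied to $p\sim l$, gives
$$\widehat\zeta_l(y_\nu)=\zeta_p(y_\nu)+O(\rho)=\Gamma(\nu K_3w)+O(\rho),\qquad\Gamma=\zeta_p\circ\zeta_x^{-1}.$$
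Since $\Gamma(0)=\zeta_p(t(x))$ and $w^\sigma=\rho$, Lemma 6(iii) completes the proof. $\square$

**Proof of Lemma 5.** (i) Write $u=e_1u_0(x)$, $\tau=e_2\tau_0(x)$ and $\xi(y)=y-u\chi(y/w)-\tau$. At most one of $u$ and $\tau$ is non-zero, and $u\le\varepsilon w$. For small $\varepsilon$, we have $\frac12\le\xi'\le\frac32$ and $\xi(u+\tau)=0$, and $F_e^x$ maps $J$ into $[\alpha/2,(1+\alpha)/2]$. Since $v_0=0$ on $S$, this gives the formula for $t$ and (A3).

Next, with $\lambda=u/w\le w^{s-j}$, we can write
$$\xi(y)^j=(y-\tau)^j+w^j\Psi_\lambda(y/w),\qquad\Psi_\lambda(z)=(z-\lambda\chi(z))^j-z^j.$$
The function $\Psi_\lambda$ is supported in $J$, and its derivatives up to order $\lceil s\rceil$ are $O(\lambda)$. So the second term has $C^s$-norm at most $C\lambda w^{j-s}\le C$, which gives (A2).

Finally, $\Psi_\lambda(z)$ is Lipschitz in $\lambda$, uniformly in $z$. Hence, on $J$,
$$|F_e^x-F_e^{x'}|\le C|\tau_0(x)-\tau_0(x')|+Cw^{j-1}|u_0(x)-u_0(x')|+|v_0(x)-v_0(x')|.$$
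As $b\le1$ and $w^{j-1+\sigma}=h^b$, this is at most $C\,d(x,x')^b$, which gives (A1). None of these constants depends on $L$.

(ii) The two conditional densities differ only for $x\in B(x_0,h)$ and $|y|\le w$. There $\tau=0$, and the square root of the density is
$$\sqrt{j\kappa}\;|y-u\chi(y/w)|^{(j-1)/2}\big(1-u\chi'(y/w)/w\big)^{1/2}.$$
Since $j\ge3$, this is Lipschitz in $u\in[0,\varepsilon w]$ with constant $Cw^{(j-3)/2}$. Therefore
$$H^2\le Cw^{j-2}(\varepsilon w^\sigma)^2\Phi_{x_0}(h)=C\varepsilon^2w^{2s-j}\Phi_{x_0}(h).$$

(iii) Let $\Lambda_v(y)=\alpha-v+\kappa y^j$ on $J$, extended as in (6), and let $\mu=\varepsilon g^b$. Define $\gamma=\Lambda_\mu^{-1}\circ\Lambda_0$ on $(-2,2)$, and $\gamma(y)=y$ elsewhere. This is an increasing homeomorphism. For $\varepsilon\le2\kappa$ we have $\delta\le1$ and $\Lambda_0(-\delta)=\alpha-\mu/2=\Lambda_\mu(\delta)$, so $\gamma(-\delta)=\delta$.

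The conditional distribution function is $\Lambda_\mu$ under $\gamma P_{000}$ and $\Lambda_{v_0(x)}$ under $P_{001}$. They coincide when $d(x,S)\ge g$. Otherwise their densities differ by at most $\mu$, and only on $[-2,-1]\cup[1,2]$, where both are bounded below. Hence $H^2\le C\mu^2V(g)$. $\square$

**Proof of Proposition 1.** If all the weights vanish, the error is infinite. So we may condition on covariates for which they sum to one. Under any of the laws (6), fix $y\in J$ and put
$$Z=\sum_iW_i\big(1_{\{Y_i\le y\}}-F^{X_i}(y)\big),\qquad\|W\|^2=\sum_iW_i^2.$$
Conditionally, $EZ=0$, $EZ^2\asymp\|W\|^2$ and $EZ^4\le C\|W\|^4$. Hölder's inequality gives $EZ_+=\frac12E|Z|\ge c\|W\|$. By the Paley–Zygmund inequality, there is $c_0>0$ such that
$$P(Z\ge c_0\|W\|\mid X_1,\dots,X_n)\ge c_0.\tag{16}$$

(i) Take $P_{000}$ and $y=-c_1(n\Phi_x(h))^{-1/(2j)}$. With probability at least $\frac12$, the ball $B(x,h)$ contains at most $2n\Phi_x(h)$ covariates, and then $\|W\|\ge(2n\Phi_x(h))^{-1/2}$. For small $c_1$, the event in (16) implies
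$$\sum_iW_i1_{\{Y_i\le y\}}-\alpha=Z+\kappa y^j\ge0.$$
So $\widehat t(x)\le y$, whereas $t(x)=0$.

(ii) Take $h=\bar h_n/2$, a point $x_0\in S$ with $nh^{2b}\Phi_{x_0}(h)<1$, the law $P_{100}$ and $y=0$. With probability at least $\frac12$, the ball $B(x_0,h)$ contains at most $2h^{-2b}$ covariates. The function $u_0^j$ vanishes outside this ball and is at most $\varepsilon^jh^b$. By the Cauchy–Schwarz inequality,
$$\sum_iW_i1_{\{Y_i\le0\}}-\alpha=Z-\kappa\sum_iW_iu_0(X_i)^j\ge Z-\sqrt2\,\varepsilon^j\|W\|.$$
For small $\varepsilon$, (16) gives $\widehat t(x_0)\le0$ with probability at least $c_0/2$, whereas $t(x_0)=\varepsilon h^{b/j}$. $\square$

**Remark 1.** The term $q_n$ can be removed if equivariance is dropped. In the first run, let $\tilde t_k$ be the left endpoint of the *longest* interval in $\mathcal I_k$. Then (13) and (14) give (5). By Lemmas 4(i) and 6(iii), on the event (3), the non-equivariant estimate $\sum_\nu\beta_\nu\,\widehat y_{k(x)}(\nu K_3w)$ is within $Cr_n$ of $t(x)$ for all $x\in S$.
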